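# The Type-1 Darboux Point: A Proof by Subtraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Méreau and Powers showed, under a continuation assumption and an equi-Lipschitz assumption, that a Type-1 Darboux point is either a conjugate point or the initial point of two globally optimal trajectories. A proof is given that needs no second-variation theory, no shooting map, and no convergence of multipliers. The first-order conditions of two trajectories are subtracted, and the conjugate-point determinant appears as a limit of vanishing determinants. Conjugate points are taken in the classical sense, which presupposes smooth data and a normal, nonsingular extremal with no active inequality constraint. For other extremals, the alternative is proved with conjugacy replaced by loss of local optimality among piecewise continuous controls.

**Key Words.** Optimal control, global optimality, Darboux point, cut point, conjugate point.

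**List of Symbols**

$\tau,\ t_f,\ t_D$: initial time, final time, Darboux point
$s$: time rescaled to $[0,1]$
$y=(x,u,t_f)$: trajectory (state, control, final time)
$p=(\lambda_0,\lambda,\nu)$: multipliers
$(\ )^*$: value on the reference extremal
$(\ )'$: derivative with respect to $s$

## 1. Introduction

When the initial point is moved backward along an extremal, global optimality may cease. Méreau and Powers (Ref. 1) call the place where this happens the Darboux point. Their main result (Ref. 1, Theorem 4.1) concerns the Type-1 case, in which optimal trajectories continue to exist beyond that point. Under two assumptions recalled below, either the optimum from the Darboux point is not unique or the point is conjugate.

The known proofs begin alike. Optimal trajectories from just beyond the Darboux point have a limit, which is either a second optimum or the reference extremal. The work lies in producing a conjugate point in the latter case, and two methods are in use.

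Ref. 1 appeals to Jacobi's theory, in particular to the theorem that an extremal free of conjugate points is locally optimal (see Refs. 2 and 3). The other method is that of the cut-point theorem of Riemannian and sub-Riemannian geometry (Ref. 4, Chapter 13; Ref. 5, Chapter 8). One shows that the competing extremals are normal and that their multipliers converge, and then applies the inverse function theorem to the exponential, or shooting, map.

Here, this part of the argument is replaced by one identity. The first-order conditions are linear in the multipliers. Consequently, a weighted difference of two extremals solves a linear boundary-value problem whose coefficients do not involve the competitor's multipliers, and nothing has to be proved about those multipliers. The only results quoted are Ascoli's theorem, the first-order multiplier rule, and continuous dependence for linear differential equations.

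The opening compactness argument is that of Ref. 1, condensed. The view of a conjugate point as a limit of intersections of extremals is classical (Ref. 6). Writing a difference of solutions as a solution of a linear equation is Hadamard's device (see Ref. 7, Chapter V). The contribution of this note is the weighted difference (6) together with the splitting (7), which I have not seen used for this theorem.

Sections 2 and 3 contain the definitions, Section 4 the proof, and Section 5 the conclusions. The idea can be seen first in one variable.

**Example 1.1.** In the parabola problem of Ref. 1, one seeks the shortest path in the $(t,x)$-plane to the curve $x^2+t=9$. Start from $(\tau,0)$, $\tau<9$, and take $x^*\equiv0$. The segment ending at $(9-a^2,a)$ has squared length

$$(9-\tau)^2+a^2(a^2+2\tau-17),$$

so that $t_D=8.5$. The extremals are the roots of

$$F(\tau,a)=a(2a^2+2\tau-17).$$

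For $\tau<8.5$, the optimal value $a=\sqrt{8.5-\tau}$ is a nonzero root, and so $[F(\tau,a)-F(\tau,0)]/a=0$. Letting $\tau\uparrow8.5$ gives $F_a(8.5,0)=0$, which is the conjugate-point condition.

## 2. Definition of a Darboux Point

Let $x^*(t)$, $t\in[t_0,t_f^*]$, be an admissible extremal. The *problem from* $\tau$ is to minimize

$$I=\varphi(t_f,x(t_f))+\int_\tau^{t_f}L(t,x,u)\,dt$$

over final times $t_f\geq\tau$ and continuous controls $u$, subject to

$$\dot x=f(t,x,u),\qquad x(\tau)=x^*(\tau),\qquad\psi(t_f,x(t_f))=0.$$

Here, $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $\psi\in\mathbb R^q$. A prescribed final time is imposed through a component of $\psi$. There may also be *side constraints*, which confine $(t,x(t),u(t))$ and $(t_f,x(t_f))$ to given closed sets.

Every trajectory is carried to $[0,1]$ by

$$t=\tau+sT,\qquad T=t_f-\tau,$$

and is written $y(s)=(x(s),u(s),t_f)$. Thus, as in Ref. 1, different controls count as different trajectories. The part of $x^*$ from $\tau$ onward is denoted by $y^*_\tau$. Trajectories *converge* if their initial times converge and the functions $y$ converge uniformly. For the controls, this is equivalent to convergence in the metric $\rho$ of Ref. 1.

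The data are assumed continuous and the state equation well posed: $\tau$, $t_f$, and $u$ determine $x$, and do so continuously. Hence, the cost is continuous, and a limit of admissible trajectories is admissible. The proofs in Ref. 1 rely on the same two facts.

*Optimal* means globally optimal. An admissible trajectory from $\tau$ is *cheaper than* $x^*$ if it costs strictly less than $y^*_\tau$. The following are Definitions 2.1 and 4.1 and Assumptions 3.1 and 4.1 of Ref. 1, in the present notation.

**Definition 2.1.** A time $t_D<t_f^*$ is a *Darboux point* if $x^*$ is optimal from every $\tau\in(t_D,t_f^*)$ and from no $\tau\in[t_0,t_D)$. It is of *Type 1* if an optimal trajectory exists from every $\tau<t_D$ sufficiently near $t_D$.

When $t_D=t_0$, Ref. 1 requires that the extremal be prolonged slightly to the left. We may therefore suppose that $t_0<t_D$.

**Assumption 2.1.** Every admissible trajectory from $\tau\in[t_0,t_f^*)$ is the limit, as $\sigma\to\tau$, of admissible trajectories from $\sigma$.

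**Assumption 2.2.** For $\tau<t_D$ near $t_D$, the optimal trajectories can be chosen with bounded final times and with controls having a common bound and a common Lipschitz constant.

## 3. Definition of a Conjugate Point

Ref. 1 (Remark 2.2) takes the conjugate point to be defined by a two-point boundary-value problem, under normality and nonsingularity. This section writes out that standard definition (Ref. 2, Chapter 6). Put

$$H=\lambda_0L+\lambda\cdot f,\qquad G=\lambda_0\varphi+\nu\cdot\psi.$$

**Multiplier Rule** (Ref. 8, Section 4.1). Let $y$ be optimal from $\tau$, with $T>0$. Suppose that the data are $C^1$ near $y$ and that the side constraints are inactive, that is, $y$ stays in the interiors of the constraint sets. Then, there is a nonzero $p=(\lambda_0,\lambda(s),\nu)$, with $\lambda_0$ and $\nu$ constant and $\lambda$ of class $C^1$, such that

$$\lambda_0x'=T\lambda_0f,\qquad\lambda'=-TH_x,\qquad0=H_u\qquad\text{on }[0,1],\tag{1}$$

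$$\lambda_0\psi=0,\qquad\lambda-G_x=0,\qquad H+G_t=0\qquad\text{at }s=1.\tag{2}$$

The state equation and the terminal constraint have been multiplied by $\lambda_0$, so that every term is linear in $p$. Thus, (1) and (2) have the form

$$(\lambda_0x',\lambda',0)=M(y)\,p,\qquad N(y)\,p\,\big|_{s=1}=0,\tag{3}$$

for certain matrices $M$ and $N$. The continuous dependence of $M$ on $\tau$ and $s$ is not displayed.

Call $x^*$ *regular* if the data are $C^2$ near it, its side constraints are inactive, it satisfies (3) with $\lambda_0^*=1$, and $H_{uu}$ is invertible along it. Let $p^*_\tau$ denote its multipliers on $[\tau,t_f^*]$, rescaled to $[0,1]$. Linearizing (3) about $(y_\tau^*,p_\tau^*)$, with $x(0)$ and $\lambda_0$ held fixed, gives

$$(\delta x',\delta\lambda',0)=A\,\delta y+B\,\delta p,\qquad(C\,\delta y+D\,\delta p)\big|_{s=1}=0,\qquad\delta x(0)=0,\quad\delta\lambda_0=0.\tag{4}$$

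Here, $\delta t_f$ and $\delta\nu$ are constants, and

$$A=(Mp^*_\tau)_y,\qquad B=M,\qquad C=(Np^*_\tau)_y,\qquad D=N,\qquad\text{all evaluated at }y^*_\tau.\tag{5}$$

**Definition 3.1.** A time $\tau<t_f^*$ is a *conjugate point* on the regular extremal $x^*$ if problem (4), with coefficients (5), has a nonzero solution.

The usual determinant test applies to any problem of the form (4) with continuous coefficients, provided that $\delta u$ has an invertible coefficient in the $m$ algebraic equations. For (5), this coefficient is $H_{uu}$. Eliminating $\delta u$ leaves linear differential equations, whose solution is determined by

$$c=(\delta\lambda(0),\delta\nu,\delta t_f)\in\mathbb R^{n+q+1}.$$

The $n+q+1$ terminal conditions then read $Rc=0$. Hence, *a nonzero solution exists if and only if $\det R=0$*. By continuous dependence for linear differential equations, $R$ is continuous under uniform convergence of the coefficients.

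**Remark 3.1.** The variations in (4) are taken at equal $s$. Those at equal $t$ are obtained by subtracting $s\,\delta t_f\,(\dot x^*,\dot u^*,\dot\lambda^*)$, which vanishes at $s=0$, so the conjugate points are the same. Also, if $\delta y=0$ in a solution of (4) and (5), then $\delta p$ is a multiplier for $y_\tau^*$ with $\lambda_0=0$. Under normality, therefore, every nonzero solution has $\delta y\neq0$.

## 4. Darboux Points of Type 1

**Theorem 4.1** (Méreau and Powers). Let $t_D$ be a Type-1 Darboux point on $x^*$, and let Assumptions 2.1 and 2.2 hold. Then, $x^*$ is optimal from $t_D$. If $x^*$ is regular, so that conjugate points are defined, at least one of the following is true:

(i) another trajectory is also optimal from $t_D$;

(ii) $t_D$ is a conjugate point on $x^*$.

**Proof.** *(a) Compactness.* If some trajectory from $t_D$ were cheaper than $x^*$, Assumption 2.1 and the continuity of the cost would give a cheaper one from a slightly later time, contrary to Definition 2.1. So, $x^*$ is optimal from $t_D$.

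Take $\tau_k\uparrow t_D$ and optimal trajectories $y_k$ from $\tau_k$ as in Assumption 2.2. Each is cheaper than $x^*$. By Ascoli's theorem, we may assume that they converge. The limit is admissible from $t_D$ and costs no more than $x^*$, so it is optimal. Hence, either (i) holds or $y_k\to y^*_{t_D}$.

*(b) Subtraction.* Suppose that $y_k\to y^*_{t_D}$. For large $k$, the multiplier rule applies to $y=y_k$ and gives some $p\neq0$. Write $y^*,p^*$ for $y^*_{\tau_k},p^*_{\tau_k}$, and set

$$\delta y=\lambda_0(y-y^*),\qquad\delta p=p-\lambda_0p^*.\tag{6}$$

Then, $\delta x(0)=0$ and $\delta\lambda_0=0$. The pair (6) is nonzero: if $\lambda_0\neq0$, then $\delta y\neq0$, because $y$ is cheaper than $x^*$; and if $\lambda_0=0$, then $\delta p=p\neq0$.

From equations (3) for $(y,p)$, subtract $\lambda_0$ times equations (3) for $(y^*,p^*)$. In the first equation, the left side becomes $(\delta x',\delta\lambda',0)$, and the right side becomes

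$$M(y)p-\lambda_0M(y^*)p^*=\lambda_0\,[M(y)-M(y^*)]\,p^*+M(y)\,\delta p=A_k\,\delta y+B_k\,\delta p,\tag{7}$$

where

$$A_k=\int_0^1(Mp^*)_y\big(y^*+\theta(y-y^*)\big)\,d\theta,\qquad B_k=M(y).$$

The same identity with $N$ in place of $M$ gives $C_k$ and $D_k$. Thus, (6) is a nonzero solution of (4) with coefficients $A_k,B_k,C_k,D_k$.

These coefficients do not contain $p$. Since $y$ and $y^*$ both tend to $y^*_{t_D}$, and $p^*$ tends to $p^*_{t_D}$, they converge uniformly to the coefficients (5) at $\tau=t_D$. For large $k$, the determinant test therefore applies and gives $\det R_k=0$. In the limit, $\det R=0$ at $t_D$, which is (ii). $\square$

**Comment 4.1.** The multipliers of the $y_k$ may be chosen arbitrarily. The proof does not ask whether they are normal, unique, or bounded, and it makes no use of the sign of $H_{uu}$.

Ref. 1 supplies no definition of a conjugate point for singular extremals or for active side constraints. Its proof reaches (ii) by way of a loss of local optimality. In that form, the alternative holds without regularity.

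**Theorem 4.2.** Let $t_D$ be a Type-1 Darboux point on $x^*$, and let Assumptions 2.1 and 2.2 hold. Then, either (i) is true or, for every $\sigma\in[t_0,t_D)$, $x^*$ fails to be a weak local minimum from $\sigma$ among piecewise continuous controls.

**Proof.** Part (a) above does not use regularity. If (i) fails, follow $x^*$ from $\sigma$ to $\tau_k$, and then follow $y_k$. The resulting trajectory satisfies the constraints, has at most one jump in its control, and is cheaper than $x^*$. As $k\to\infty$, its final time tends to $t_f^*$, and its state and control tend uniformly to those of $x^*$. $\square$

The jump cannot be excluded. The $y_k$ start from different points, so their convergence alone does not contradict local optimality from any one point.

**Example 4.1.** Let $t_0=-\tfrac12$, $t_f=1$, and $g(t,u)=(1-t)u(t+u)(t+2u)$. Minimize $x_1(1)x_2(1)$, subject to

$$\dot x_1=u,\qquad\dot x_2=-g_t(t,u),\qquad u\in\{0,1,\tfrac12,\tfrac13,\dots\}.$$

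The trajectory $x^*\equiv0$, $u^*\equiv0$ is a singular extremal, with $\lambda\equiv0$. A continuous control is constant, and its cost from $\tau$ is

$$(1-\tau)^2u^2(\tau+u)(\tau+2u).$$

This is negative exactly when $\tau<0$ and $|\tau|/2<u<|\tau|$. For each $\tau\in[-\tfrac12,0)$, the admissible values of $u$ in this range form a finite, nonempty set. Hence, $t_D=0$ is a Type-1 Darboux point. Both assumptions hold, and (i) fails. Nevertheless, among continuous controls, $x^*$ is locally optimal from every $\tau$.

**Comment 4.2.** A proof through Jacobi's sufficient condition must therefore either splice trajectories, as in Theorem 4.2, or use a neighborhood that is uniform in the initial time. This point is left implicit in Ref. 1. It does not arise in the proof of Theorem 4.1.

## 5. Conclusions

Under the two assumptions of Méreau and Powers, their alternative for a Type-1 Darboux point on a regular extremal follows from Ascoli's theorem and a subtraction of first-order conditions. Terminal constraints and a free final time require no separate treatment. Without regularity, the compactness step still yields either a second optimum or a loss of local optimality among piecewise continuous controls.
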